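# Can Gradient Methods Be Reproducible under the Polyak–Łojasiewicz Condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization algorithm is reproducible if two runs with slightly different gradient errors return nearly the same point. The limits of reproducibility are known for convex problems. We determine them for smooth nonconvex problems that satisfy the Polyak–Łojasiewicz (PL) condition. With gradient errors of size $\delta$, strong convexity allows a squared deviation of order $\delta^2$. Under the PL condition with condition number $\kappa$, we show that the optimal deviation at high accuracy is $\delta^{\Theta(1/\kappa)}$, even with unlimited computation. In dimension $d$, a shared random seed can reset the disagreement between runs to exactly zero. This gives deviation $O(\kappa\sqrt d\,\delta)$ while keeping linear convergence. We prove that this is nearly optimal too, so the benefit of the seed disappears in high dimension.

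## 1 Introduction

Repeating a training run rarely produces the same model, partly because floating-point and parallel computations perturb the gradients. To study this effect, consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad\text{given an oracle } g \text{ with } \|g(x)-\nabla f(x)\|\le\delta .\tag{1}$$

Ahn et al. (2022) asked how close two runs of an $\epsilon$-accurate algorithm can be kept. They found a squared deviation of order $\delta^2/\epsilon^2$ for smooth convex functions and $\min\{\delta^2,\epsilon\}$ for strongly convex ones. Their theory and its refinement by L. Zhang et al. (2023) leave the nonconvex case open.

The PL condition is the usual nonconvex substitute for strong convexity. It gives gradient descent the same linear rate (Karimi et al., 2016), and it is used to model overparameterized networks (Liu et al., 2022). It also excludes the obvious obstacle to reproducibility, a choice between separate basins. This leads to our question: *Does the PL condition give the reproducibility of strong convexity, and if not, what is the best possible deviation?*

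Our starting point is the decentralized method of Y. Zhang et al. (2023). In their analysis, each stage halves the optimality gap provided that the workers begin it in exact agreement. They therefore reset the consensus error to zero by exact averaging, instead of only damping it. Two runs on Eq. (1) can be viewed as two workers, with the deviation as their consensus error. These workers cannot communicate, so we must find another way to reset the error and determine when a reset is possible.

### 1.1 Contributions

- We give a stage-wise algorithm that resets the consensus error using only a shared seed. It makes $O(\kappa\log(1/\epsilon))$ queries and has deviation $O(\kappa\sqrt d\,\delta)$.
- We prove that without a shared seed the optimal deviation is $\min\{\delta^2\epsilon^{-\Theta(\kappa)},\delta^{\Theta(1/\kappa)}\}$, up to factors polynomial in $\kappa$. The lower bound holds for all algorithms, with no restriction on their queries.
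- We prove that a shared seed cannot do substantially better than the smaller of these two bounds. We also show that with $T$ unbiased stochastic gradients, the deviation of accurate, independently seeded runs can decay as slowly as $T^{-O(1/\kappa)}$.

The main technical ingredient is a new PL function whose near-minimizers follow a fractal curve or surface with Hölder exponent $\Theta(1/\kappa)$.

## 2 Related Works

### 2.1 Reproducibility and Replicability

The closest works are Ahn et al. (2022) and L. Zhang et al. (2023). The latter combines reproducibility with fast convergence through regularization, which relies on convexity.

Impagliazzo et al. (2022) introduced replicability, in which two runs share a seed, and obtained it by randomized rounding. Hopkins et al. (2024) connected replicable mean estimation with isoperimetry, and Chase et al. (2023) found topological obstructions. Those lower bounds concern *identical* outputs. We only ask for *nearby* outputs, which is easy for mean estimation and for strongly convex problems. Our lower bound shows that under the PL condition, nearby outputs carry almost the same dimension cost as identical ones.

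### 2.2 Optimization under the PL Condition

Yue et al. (2023) proved that the $\kappa\log(1/\epsilon)$ query complexity of gradient descent is optimal under the PL condition. Charles and Papailiopoulos (2018) studied stability under the replacement of a sample, with additional assumptions on the minimizers for their uniform bounds. For the iterates of nonconvex gradient methods, the standard perturbation bound grows exponentially with the total step length (Hardt et al., 2016). To our knowledge, it was not known whether another algorithm could avoid this growth on PL functions.

## 3 Preliminaries

**Definition 1.** A differentiable function $f$ with finite infimum $f_*$ is $\mu$-PL if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$ for all $x$.

**Assumption 1.** The function $f$ is $\mu$-PL and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Moreover, $f(0)-f_*\le\Delta$.

By rescaling $x$ and $f$, we take $\mu=\Delta=1$ and $L=\kappa\ge1$. Thus $\epsilon$, $\delta$ and the deviation are measured in units of $\Delta$, $\sqrt{\mu\Delta}$ and $\Delta/\mu$, respectively.

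**Assumption 2.** The oracle is a measurable map $g$, chosen independently of the algorithm's seed, with $\|g(x)-\nabla f(x)\|\le\delta$ for all $x$.

An algorithm is any measurable procedure that uses a random seed $\omega$, queries $g$ finitely many times, and returns a point $\mathcal A(g,\omega)$. It may depend on $\kappa,\delta,\epsilon,d$. It is *$\epsilon$-accurate* if $f(\mathcal A(g,\omega))-f_*\le\epsilon$ almost surely, for every admissible pair $(f,g)$.

**Definition 2.** The shared-seed and independent-seed deviations are

$$\mathrm{Dev}_{\rm sh}=\sup_{f,g,g'}\mathbb E\|\mathcal A(g,\omega)-\mathcal A(g',\omega)\|^2,\qquad 
\mathrm{Dev}_{\rm ind}=\sup_{f,g,g'}\mathbb E\|\mathcal A(g,\omega)-\mathcal A(g',\omega')\|^2 .$$

Here $g,g'$ are oracles for the same $f$, and $\omega'$ is an independent copy of $\omega$.

For deterministic algorithms, both reduce to the deviation of Ahn et al. (2022). Throughout, $c,C$ and the constants hidden in $\lesssim,\gtrsim,\asymp$ are positive and absolute.

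## 4 Reproducible Optimization Algorithms

### 4.1 SWGD

The baseline, stage-wise gradient descent (SWGD), is ordinary gradient descent divided into stages. Each stage halves the bound on the optimality gap. SWGD is Algorithm 1 without Step 4.

> **Algorithm 1: SWGD and SWGD-R**
>
> **Input:** $x=0$, $S=\lceil\log_2(1/\epsilon)\rceil$, $R=\lceil2\kappa\rceil$.
>
> 1. **For** $s=0,\dots,S-1$, with $r_s=2^{-s/2}$:
> 2. &emsp;**Repeat** $R$ times:
> 3. &emsp;&emsp;$x\leftarrow x-g(x)/\kappa$.
> 4. &emsp;&emsp;(SWGD-R only) $x\leftarrow\mathrm{Round}_{r_s/(4\kappa)}(x)$, using a fresh part of the seed.
> 5. **Return** $x$.

### 4.2 SWGD-R

SWGD-R replaces exact averaging by the ball rounding of Charikar et al. (1998). The seed specifies a unit-intensity Poisson process on $\mathbb R^d\times[0,\infty)$, whose last coordinate is an arrival time. The point $\mathrm{Round}_a(x)$ is the location of the first arrival within distance $a$ of $x$.

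Nearby inputs are usually rounded to the same point, which resets their consensus error to zero. Rounding only works while the runs are close, so we apply it after every step. Its radius shrinks from stage to stage. Later resets therefore fail more often, but their failures matter less because little distance remains to be travelled.

## 5 Deviation Bounds

All proofs are in the appendices.

### 5.1 Deviation of Algorithm 1

**Theorem 1.** Under Assumptions 1–2, let $\epsilon\le1/2$ and $\delta\le\sqrt\epsilon/4$. Both algorithms are $\epsilon$-accurate and make $O(\kappa\log(1/\epsilon))$ queries. Moreover,

$$\text{SWGD:}\quad \mathrm{Dev}_{\rm ind}=\mathrm{Dev}_{\rm sh}\lesssim\min\{\delta^2\epsilon^{-12\kappa},\ \delta^{2/(7\kappa)}\},$$

$$\text{SWGD-R:}\quad \mathrm{Dev}_{\rm sh}\lesssim\kappa\sqrt d\,\delta .$$

The first bound follows from the standard perturbation argument. We next show that its exponents have the right order for every algorithm.

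### 5.2 Deviation of Arbitrary Algorithms

We build the hard instance from a potential function on probability measures. Fix $\alpha\in(0,1/8]$ and an integer $k\ge1$. An *atom* $p=(t,y)\in\mathbb R^k\times[0,1]$ represents an answer $t$ known up to resolution $y$. The letter $\nu$ always denotes a finitely supported probability measure on atoms.

For $\lambda>0$, let $e_\lambda(t)$ be the unit feature vector of the Gaussian kernel, so that $\langle e_\lambda(t),e_\lambda(t')\rangle=e^{-\lambda|t-t'|^2}$. Define

$$m_\lambda(\nu)=\int e^{-\lambda y^2}d\nu,\qquad \gamma_\lambda(\nu)=\int e^{-\lambda y^2}e_\lambda(t)\,d\nu,\qquad w(d\lambda)=\alpha\lambda^{-1-\alpha}d\lambda .$$

Let $\psi(0)=0$ and $\psi'(m)=0.1+\min\{2m,1.2\}$. Write $\bar t=\int t\,d\nu$ and $V(\nu)=\int|t-\bar t|^2d\nu$. The potential is

$$J(\nu)=V(\nu)+K(\nu),\qquad K(\nu)=\int_0^\infty\big[1-\|\gamma_\lambda(\nu)\|^2+\psi(m_\lambda(\nu))-\psi(1)\big]\,w(d\lambda).\tag{2}$$

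For a difference $\xi$ of two such measures, put

$$\|\xi\|^2=\Big|\int t\,d\xi\Big|^2+\int_0^\infty\big(\|\gamma_\lambda(\xi)\|^2+m_\lambda(\xi)^2\big)\,w(d\lambda).$$

This geometry comes from the embedding of Schoenberg (1938). The balance of attraction and diffusion in $K$ is inspired by the Keller–Segel energy (see Blanchet et al., 2006). It rewards sharpening an answer held by a majority of the mass and blurring every other answer. As a result, even a tie between two answers is not a stationary point.

**Proposition 1.** There is an absolute constant $c_0>0$ such that every $\nu$ admits a $\nu'$ with

$$J(\nu')+4\|\nu'-\nu\|^2\le(1-c_0\alpha)J(\nu).$$

We pass to finite dimension with random Fourier features (Rahimi and Recht, 2007). We then smooth by a Moreau envelope, an operation known to preserve inequalities of PL type (Li and Pong, 2018). Below, $\mathbb C^N$ is identified with $\mathbb R^{2N}$, and exponentials and products of vectors act coordinatewise.

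**Proposition 2.** There are absolute constants $c_1\le1\le C_1$ with the following property. For every $\zeta\in(0,c_1]$, there exist $N\le C_1k\log(2k)(\alpha\zeta)^{-6}$, $\Omega\in\mathbb R^{N\times k}$, $W>0$ and $F:\mathbb R^k\times\mathbb C^N\to\mathbb R$ such that, with

$$Z(t)=\big(t,\sqrt{W/N}\,e^{i\Omega t}\big),\qquad T_s(a,b)=(a+s,\,e^{i\Omega s}b),$$

the following hold.

1. $F$ is $12$-smooth and $c_1\alpha$-PL, with $\min F=0$ and $F(0)\le C_1/\zeta$.
2. $F\circ T_s=F$ for every $s\in\mathbb R^k$.
3. $\min_t\|z-Z(t)\|^2\le C_1(F(z)+\zeta)$ for every $z$.
4. $|t-t'|^2+|t-t'|^{2\alpha}\le2\|Z(t)-Z(t')\|^2+C_1\zeta$ for all $t,t'$.

An accurate algorithm must therefore choose a parameter $t$, and a small change in $t$ causes a large change in the output. The next result shows that such changes cannot be avoided.

**Proposition 3.** Let $\theta$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^N$, let $s\sim\mathcal N(0,2r^2I_k/k)$, and let $\omega$ be a seed, all independent. For any measurable $u(\theta,\omega)\in\mathbb R^k$, set

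$$\tau=s+u(\theta-\Omega s,\omega)-u(\theta,\omega),\quad P=\Pr(|\tau|>r/72),\quad D=\mathbb E\big[|\tau|^2\,\mathbf 1_{|\tau|>r/72}\big].$$

Then $P\gtrsim\min\{1,kr^2/D\}$.

**Theorem 2.** There are absolute constants $c,C$ such that, whenever $\kappa\ge C$, $0<\epsilon,\delta\le c$ and $d\ge\kappa^C\delta^{-C/\kappa}$, every $\epsilon$-accurate algorithm satisfies

$$\mathrm{Dev}_{\rm ind}\ge\kappa^{-C}\min\{\delta^2\epsilon^{-c\kappa},\ \delta^{C/\kappa}\},$$

$$\mathrm{Dev}_{\rm sh}\ge\kappa^{-C}\min\{\delta^2\epsilon^{-c\kappa},\ \delta^{C/\kappa},\ \delta^{1+C/\kappa}\sqrt d\}.$$

Setting $\epsilon=16\delta^2$ in Theorems 1 and 2 gives the following.

**Corollary 1.** Let $\epsilon=16\delta^2$ and $\delta\to0$, with $d$ as in Theorem 2.

1. For fixed large $\kappa$, the optimal $\mathrm{Dev}_{\rm ind}$ is $\delta^{\Theta(1/\kappa)}$. If $d\ge\delta^{-2}$, the same holds for $\mathrm{Dev}_{\rm sh}$.
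2. For $\kappa\asymp\log(1/\delta)$, the optimal $\mathrm{Dev}_{\rm ind}$ is $\tilde\Theta(1)$ and the optimal $\mathrm{Dev}_{\rm sh}$ is $\tilde\Theta(\min\{1,\delta\sqrt d\})$. Here $\tilde\Theta$ hides powers of $\log(1/\delta)$.

The same instance also applies to unbiased noise.

**Corollary 2.** Let $\kappa\ge C$, $\epsilon\le c$ and $T\ge1$. There is a dimension $d$ with the following property. Suppose that an algorithm makes $T$ queries, each answered by $\nabla f(x)$ plus fresh $\mathcal N(0,I/d)$ noise, and guarantees $\mathbb Ef(x)-f_*\le\epsilon$ under Assumption 1. Then for some $f$, two independent runs satisfy

$$\mathbb E\|x-x'\|^2\ge\kappa^{-C}\min\{\epsilon^{-c\kappa}T^{-2},\ T^{-C/\kappa}\}.$$

Under strong convexity, the corresponding deviation is $O(1/T)$ (Ahn et al., 2022).

**Remark 1.** Theorems 1 and 2 match up to the constants in the exponents, powers of $\kappa$, and a factor $\delta^{O(1/\kappa)}$ in the dimension-dependent term. We do not determine these factors. Theorem 1 counts gradient queries, and ball rounding may take time exponential in $d$. The lower bound does not cover very small dimensions or classes with a Lipschitz Hessian.

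## 6 Conclusion

The PL condition gives gradient descent the convergence rate of strong convexity, but no algorithm can recover the corresponding reproducibility. Without a shared seed, gradient errors must be amplified exponentially in the condition number. Exact resets of the consensus error remove this amplification at a cost of $\sqrt d$, and that cost is essentially unavoidable.

## Appendix A. Proof of Theorem 1

**Progress within a stage.** For $s<S$ we have $r_s\ge\sqrt\epsilon\ge4\delta$. In either algorithm, a step of stage $s$ therefore has the form $x^+=x-(\nabla f(x)+e)/\kappa$ with $\|e\|\le r_s/2$. Smoothness gives

$$f(x^+)\le f(x)-\frac{\|\nabla f(x)\|^2}{2\kappa}+\frac{r_s^2}{8\kappa}.\tag{3}$$

Suppose that the stage starts with gap at most $r_s^2$. By Eq. (3) and the PL condition, it ends with gap at most $(e^{-2}+1/8)r_s^2\le r_{s+1}^2$. Accuracy follows by induction.

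Summing Eq. (3) over the stage and using $R\le3\kappa$ gives $\sum\|\nabla f(x)\|^2\le3\kappa r_s^2$. By Cauchy–Schwarz, the stage has path length at most $4.5r_s$. Hence a run moves at most $16r_s$ after the start of stage $s$.

**SWGD.** One step turns a distance $a$ between the runs into at most $2a+2\delta/\kappa$. After $s$ stages, their distance is at most $2\delta\,2^{sR}\le2\delta r_s^{-6\kappa}$. Taking $s=S$ and using $2^S\le\epsilon^{-2}$ gives the first bound.

For the second bound, take the largest $s\le S$ with $r_s\ge\delta^{1/(7\kappa)}$. The distance at that time is at most $2\delta^{1/7}$. If $s<S$, each run then moves at most $16\sqrt2\,\delta^{1/(7\kappa)}$.

**SWGD-R.** Let $B,B'$ be the balls of radius $a$ around $x,x'$. The rounded points differ only if the first arrival in $B\cup B'$ lies outside $B\cap B'$. Let $v_j$ be the volume of the unit $j$-ball. This event has probability at most

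$$\frac{2\,\mathrm{vol}(B\setminus B')}{\mathrm{vol}(B)}\le\frac{2v_{d-1}\|x-x'\|}{v_d\,a}\le\frac{2\sqrt d\,\|x-x'\|}{a}.$$

Runs that agree before a step differ by at most $2\delta/\kappa$ before rounding. Thus their first disagreement occurs in stage $s$ with probability at most $48\kappa\sqrt d\,\delta/r_s$. In that case, their outputs are within $32r_s$ of each other. Therefore $\mathrm{Dev}_{\rm sh}\lesssim\kappa\sqrt d\,\delta\sum_sr_s\lesssim\kappa\sqrt d\,\delta$. ∎

## Appendix B. Proof of Proposition 1

For two atoms, let $Q=|t-t'|^2+y^2+y'^2$ and

$$A(p,p')=\int(1-e^{-\lambda Q})\,w(d\lambda)=\Gamma(1-\alpha)Q^\alpha,\qquad 1\le\Gamma(1-\alpha)\le2 .$$

Note that $\|\gamma_\lambda(\nu)\|^2=\iint e^{-\lambda Q}d\nu\,d\nu\le m_\lambda(\nu)^2$.

Since $\psi(1)=0.94$ and $\psi'$ is $2$-Lipschitz, the function $1-m^2+\psi(m)-\psi(1)$ is concave, with values $0.06$ at $m=0$ and $0$ at $m=1$. It is therefore at least $0.06(1-m)\ge0.03(1-m^2)$. Adding $m_\lambda^2-\|\gamma_\lambda\|^2\ge0$ and integrating gives

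$$K(\nu)\ge0.03\iint A\,d\nu\,d\nu .\tag{4}$$

The derivative of $J$ in a direction $\xi$ of total mass zero is

$$J'(\nu)\xi=\int|t-\bar t|^2d\xi+\int\big[\psi'(m_\lambda(\nu))\,m_\lambda(\xi)-2\langle\gamma_\lambda(\nu),\gamma_\lambda(\xi)\rangle\big]w(d\lambda).$$

The last integral converges because the bracket is bounded and is $O(\lambda)$ near zero. Expanding the squares, we obtain

$$|J(\nu+\xi)-J(\nu)-J'(\nu)\xi|\le\|\xi\|^2,\qquad |J'(\nu)\xi-J'(\nu_1)\xi|\le2\|\nu-\nu_1\|\,\|\xi\| .\tag{5}$$

**Step 1: choose a center.** We use the robust center of Nemirovski and Yudin (1983). Among the locations $t$ of the atoms, let $t_*$ minimize the radius of a closed ball around it with mass greater than $1/2$.

Suppose that a closed ball $B(t,a)$ has mass greater than $1/2$. Then so does the ball of radius $2a$ around any of its atoms, and hence so does $B(t_*,2a)$. The balls $B(t,a)$ and $B(t_*,2a)$ intersect, so $|t-t_*|\le3a$.

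Applying this to $B(\bar t,2\sqrt V)$, where $V=V(\nu)$, gives

$$\int|t-t_*|^2d\nu\le37V .\tag{6}$$

Next let $\rho_\lambda(t)=\langle\gamma_\lambda(\nu),e_\lambda(t)\rangle\le m_\lambda(\nu)$. If $\rho_\lambda(t)>0.6$, then $B(t,\sqrt{3/\lambda})$ has mass greater than $0.6-e^{-3}>1/2$, so $\lambda|t-t_*|^2\le27$. By the definition of $\psi$,

$$\psi'(m_\lambda(\nu))-2\rho_\lambda(t)\ \ge\ \begin{cases}0.1&\text{if }\lambda|t-t_*|^2>27,\\-2&\text{always.}\end{cases}\tag{7}$$

**Step 2: blur the outliers.** For a small absolute constant $b$, obtain $\nu_1$ from $\nu$ by replacing each $y$ with

$$\tilde y=\max\{y,\min\{1,b|t-t_*|\}\}.$$

Set $H=\iint(e^{-\lambda y^2}-e^{-\lambda\tilde y^2})\,w(d\lambda)\,d\nu$. The integrand lies in $[0,1]$, so Jensen's inequality and Eq. (2) give

$$\|\nu_1-\nu\|^2\le2H,\qquad|J(\nu_1)-J(\nu)|\le4H .\tag{8}$$

We also have

$$J'(\nu)(\nu_1-\nu)=-\int d\nu\int_{y^2}^{\tilde y^2}dq\int\big[\psi'(m_\lambda(\nu))-2\rho_\lambda(t)\big]\,\lambda e^{-\lambda q}\,w(d\lambda).$$

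For an atom that moves, $q\le b^2|t-t_*|^2$. The first case of Eq. (7) thus applies whenever $\lambda q>27b^2$.

Under the normalized measure $\lambda e^{-\lambda q}w(d\lambda)$, the variable $\lambda q$ has the Gamma$(1-\alpha)$ law. Choose $b$ so that this law gives $[0,27b^2]$ mass at most $1/42$ for all $\alpha\le1/8$. The bracket then has mean at least $0.1-2.1/42=1/20$. Hence

$$J'(\nu)(\nu_1-\nu)\le-H/20 .\tag{9}$$

**Step 3: contract toward the center.** For $\sigma\le1/2$, let $\nu_2$ be the image of $\nu_1$ under

$$(t,\tilde y)\mapsto\big(t_*+(1-\sigma)(t-t_*),\ (1-\sigma)\tilde y\big).$$

A change of variable in $\lambda$ shows that $K(\nu_2)=(1-\sigma)^{2\alpha}K(\nu_1)$. Also $V(\nu_2)=(1-\sigma)^2V$. With $M=V+\alpha K(\nu_1)$, it follows that

$$J(\nu_2)\le J(\nu_1)-\sigma M .\tag{10}$$

As the contraction factor runs through $[1-\sigma,1]$, the squared speed of one atom in the norm $\|\cdot\|$ is at most

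$$|t-t_*|^2+\int\big(8\lambda^2\tilde y^4+2\lambda|t-t_*|^2\big)e^{-\lambda\tilde y^2/2}\,w(d\lambda)\ \lesssim\ |t-t_*|^2+\alpha\tilde y^{2\alpha}+\alpha\tilde y^{2\alpha-2}|t-t_*|^2 .$$

(An atom with $\tilde y=0$ has $t=t_*$ and does not move.) Either $\tilde y\ge b|t-t_*|$ or $\tilde y=1$, so the right side is $\lesssim|t-t_*|^2+\alpha\tilde y^{2\alpha}$. Jensen's inequality and Eqs. (4) and (6) now give

$$\|\nu_2-\nu_1\|^2\lesssim\sigma^2M .\tag{11}$$

**Step 4: combine the moves.** By Eqs. (5) and (8)–(11),

$$J'(\nu)(\nu_2-\nu)\le-H/20-\sigma M+C\sigma^2M+C\sigma\sqrt{HM}.$$

For a small absolute $\sigma$, this is at most $-c(H+M)$. Also $\|\nu_2-\nu\|^2\lesssim H+M$. Let $\nu'=(1-q)\nu+q\nu_2$ for a small absolute $q$. Then Eq. (5) gives

$$J(\nu')+4\|\nu'-\nu\|^2\le J(\nu)-(cq-Cq^2)(H+M)\le J(\nu)-\tfrac12cq(H+M).$$

Finally, $\alpha J(\nu)\le M+4H$ by Eq. (8). ∎

## Appendix C. Proof of Proposition 2

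**Step 1: finite-dimensional features.** Let $0<\eta\le\alpha$. We claim that there are $N\lesssim k\log(2k)\eta^{-6}$, $W\lesssim\eta^{-2\alpha}$ and pairs $(\lambda_j,\Omega_j)$ such that

$$\phi_j(t,y)=\sqrt{W/N}\,e^{-\lambda_jy^2+i\langle\Omega_j,t\rangle},\qquad\hat A(p,p')=W-\mathrm{Re}\langle\phi(p),\phi(p')\rangle\ge0$$

satisfy

$$|\hat A(p,p')-A(p,p')|\le\eta(1+|t-t'|^2)\quad\text{for all }p,p'.\tag{12}$$

It suffices to prove this with $C\eta$ on the right, and then rescale $\eta$.

Restrict $w$ to $[\eta^2,\eta^{-1/\alpha}]$. This changes $A$ by at most $\eta Q+\eta$ and leaves a total mass $W\le\eta^{-2\alpha}\le1/\eta$. Draw the $\lambda_j$ independently from the normalized restriction, and draw $\Omega_j\sim\mathcal N(0,2\lambda_jI_k)$. Then $\hat A$ is an average of $N$ independent terms in $[0,2W]$, and its mean is the restricted kernel.

If $|t-t'|\ge1/\eta$, the sampling error is at most $2W\le2\eta|t-t'|^2$.

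Otherwise, regard $\hat A$ and its mean as functions of $(t-t',\,y^2+y'^2)\in B(0,1/\eta)\times[0,2]$. By Markov's inequality for $\sum_j|\Omega_j|$, both are $C\sqrt k\,\eta^{-1-1/\alpha}$-Lipschitz with probability at least $1/2$. A net fine enough to give error $\eta$ has log-cardinality $O(k\log(2k)\eta^{-2})$. At each net point, Hoeffding's inequality bounds the probability of an error above $\eta$ by $2e^{-N\eta^4/2}$. A union bound proves the claim.

Let $\Omega$ have rows $\Omega_j$. Define $Z(\nu)=\int(t,\phi(t,y))\,d\nu$, so that $Z(t)$ corresponds to the point mass at $(t,0)$. Define

$$\hat J(\nu)=V(\nu)+\iint\hat A\,d\nu\,d\nu+\int\big[\psi(m_\lambda(\nu))-\psi(1)\big]w(d\lambda).$$

The function $\hat J(\nu)+\|Z(\nu)\|^2$ is convex in $\nu$, because the quadratic terms cancel and $\psi$ is convex. Eq. (12) gives

$$|\hat J-J|\le\eta(1+2J),\qquad\text{and hence}\qquad \hat J\ge J/2-\eta .\tag{13}$$

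For $\xi=\nu'-\nu$, we have

$$\Big\|\int\phi\,d\xi\Big\|^2=-\iint\hat A\,d\xi\,d\xi,\qquad\int\|\gamma_\lambda(\xi)\|^2w(d\lambda)=-\iint A\,d\xi\,d\xi .$$

By Eq. (12), these differ by at most $4\eta\big(1+V(\nu)+V(\nu')+|\int t\,d\xi|^2\big)$. For the $\nu'$ of Proposition 1, each of the last three terms is at most $J(\nu)$. Therefore, provided that $\eta\le c\alpha$,

$$\hat J(\nu')+4\|Z(\nu')-Z(\nu)\|^2\le\hat J(\nu)-\tfrac12c_0\alpha J(\nu)+C\eta .\tag{14}$$

**Step 2: smoothing.** Let

$$h(z)=\inf_\nu\big\{\hat J(\nu)+2\|Z(\nu)-z\|^2\big\}\ \ge-\eta .$$

Then $h(z)=2\|z\|^2-\Phi^*(4z)$, where $\Phi^*$ is the convex conjugate of

$$\Phi(x)=\|x\|^2+\inf\{\hat J(\nu)+\|Z(\nu)\|^2:Z(\nu)=x\}.$$

The function $\Phi$ is proper and $2$-strongly convex. Thus $\Phi^*(4z)$ is convex and $8$-smooth, and $h$ is $4$-smooth. Moreover, $4(z-Z(\nu))\to\nabla h(z)$ along every minimizing sequence of measures $\nu$.

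Along such a sequence, use $\nu'$ as a competitor. By Eq. (14),

$$\begin{aligned}h(z)&\le\hat J(\nu')+4\|Z(\nu')-Z(\nu)\|^2+4\|Z(\nu)-z\|^2\\&\le h(z)+o(1)+2\|Z(\nu)-z\|^2-\tfrac12c_0\alpha J(\nu)+C\eta .\end{aligned}$$

So $\alpha J(\nu)\lesssim\|\nabla h(z)\|^2+\eta+o(1)$. Together with Eq. (13), this gives an absolute $C_2\ge1$ such that

$$\alpha h(z)\le C_2(\|\nabla h(z)\|^2+\eta).$$

Choose $\eta=\alpha\zeta/(2C_2)$, which is at most $c\alpha$ when $c_1$ is small. Then $\|\nabla h\|^2\ge\alpha h/(2C_2)$ wherever $h\ge\zeta$.

**Step 3: truncation.** Set $F=(\sqrt h-\sqrt\zeta)^2$ where $h>\zeta$, and $F=0$ elsewhere. Where $h>\zeta$,

$$\nabla F=(1-\sqrt{\zeta/h})\nabla h,\qquad\|\nabla F\|^2=F\,\frac{\|\nabla h\|^2}{h}\ge\frac{\alpha F}{2C_2}.$$

On this set, smoothness and $h\ge-\eta$ give $\|\nabla h\|^2\le8(h+\eta)\le16h$. The map $\nabla F$ is locally Lipschitz on the whole space. Where $h>\zeta$, its derivative has norm at most $4+\|\nabla h\|^2/(2h)\le12$ almost everywhere, and elsewhere $\nabla F=0$. So $F$ is $12$-smooth.

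The point mass at $(0,0)$ has $\hat J=0$. Hence $F(Z(0))=0$ and $F(0)\le2W\lesssim1/\zeta$. This proves property 1.

Translating all atoms by $s$ preserves $\hat J$ and applies the isometry $T_s$ to $Z(\nu)$. This proves property 2.

For property 3, take a $\nu$ within $\eta$ of the infimum defining $h(z)$. By Eq. (13),

$$J(\nu)/2+2\|Z(\nu)-z\|^2\le h(z)+2\eta\lesssim F(z)+\zeta .$$

Since $\hat A\ge0$,

$$\|Z(\nu)-Z(t)\|^2\le|t-\bar t|^2+2\int\hat A((t,0),p')\,d\nu(p').$$

By Eqs. (4) and (12), the average of the right side over the atoms of $\nu$ is $\lesssim J(\nu)+\eta$. Some atom therefore supplies the required $t$.

Finally, $\|Z(t)-Z(t')\|^2=|t-t'|^2+2\hat A((t,0),(t',0))$, so Eq. (12) gives property 4. ∎

## Appendix D. Proof of Proposition 3

We may assume that $D<\infty$ and $P<1/32$. We may also assume that $u$ is bounded. Indeed, clipping its coordinates at a growing level gives variables that eventually equal $\tau$ and are bounded by $|\tau|+2|s|$. The corresponding values of $P$ and $D$ converge by dominated convergence.

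Put $a=r/72$, $\sigma=r/\sqrt k$ and $t(z)=z+u(\theta-\Omega z,\omega)$. For independent $v,v'\sim\mathcal N(0,\sigma^2I_k)$, the difference $t(v)-t(v')$ has the law of $\tau$. We construct a smooth version of $t$ whose divergence is usually at most $k/2$, although its mean is $k$.

**Step 1: robust smoothing.** Fix $\theta$ and $\omega$. Write $Y=t(z+v)$ and $q(z,y)=\Pr_v(|t(z+v)-y|\le a)$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,1/2]$, $\chi=1$ on $[3/4,1]$ and $\chi'\le8$. Define

$$X=\chi(q(z,Y)),\qquad n=\mathbb E_vX,\qquad M=\mathbb E_vY,\qquad\tilde M=\mathbb E_v[XY]/n,$$

$$G(z)=\chi(n)\tilde M+(1-\chi(n))M .$$

The quantity $\tilde M$ is needed only where $n\ge1/2$. Any two points $y$ with $q(z,y)>1/2$ lie within $2a$ of each other. Therefore $|Y-\tilde M|\le2a$ whenever $q(z,Y)>1/2$.

Differentiating the Gaussian density gives $|\nabla_zq|\le1/\sigma$ and $|\nabla n|\le9/\sigma$, as well as

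$$\nabla M=\frac{\mathbb E_v[(Y-M)v^\top]}{\sigma^2},\qquad\nabla\tilde M=\frac1n\mathbb E_v\Big[(Y-\tilde M)\Big(\frac{Xv}{\sigma^2}+\chi'(q)\nabla_zq\Big)^{\!\top}\Big].$$

Bessel's inequality gives $\|\mathbb E_v[Uv^\top]\|_F\le\sigma(\mathbb E_v|U|^2)^{1/2}$ for every random vector $U$. Let $\Sigma^2=\mathbb E_v|Y-M|^2$. Then $\|\nabla M\|_F\le\Sigma/\sigma$. Where $n\ge1/2$, we also have

$$\|\nabla\tilde M\|_F\le36a/\sigma,\qquad|\tilde M-M|\le2\Sigma .$$

Hence $\|\nabla G\|_F\lesssim(a+\Sigma)/\sigma$. Evaluate at $z=0$ and average over $\theta$ and $\omega$. Since $\mathbb E\Sigma^2=\frac12\mathbb E|\tau|^2\le a^2+D$,

$$\mathbb E\|\nabla G(0)\|_F^2\lesssim k(r^2+D)/r^2 .\tag{15}$$

**Step 2: the divergence is usually small.** On the event $\mathcal G=\{n(0)>3/4\}$, we have $G=\tilde M$ near zero. Thus $\operatorname{div}G(0)\le36a\sqrt k/\sigma=k/2$ on $\mathcal G$. Two applications of Markov's inequality give

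$$\Pr(\mathcal G^c)\le4\,\mathbb E(1-X)\le16\,\mathbb E\big(1-q(0,Y)\big)=16P .$$

**Step 3: the divergence has mean $k$.** By construction, $G(z)-z=U(\theta-\Omega z,\omega)$ for a bounded function $U$. As a function of $\theta$, the matrix $\nabla G(0)-I$ has Fourier coefficients $-i\hat U(j)(\Omega^\top j)^\top$ for $j\in\mathbb Z^N$.

Each coefficient has rank at most one, so its trace is bounded in modulus by its Frobenius norm. The coefficient at $j=0$ vanishes. (This is the computation familiar from Korn's inequality.) By Parseval's identity, $B=\operatorname{div}G(0)-k$ satisfies

$$\mathbb EB=0,\qquad\mathbb EB^2\le\mathbb E\|\nabla G(0)\|_F^2 .$$

Since $B\le-k/2$ on $\mathcal G$ and $\Pr(\mathcal G)\ge1/2$, we get $\mathbb E[B\mathbf 1_{\mathcal G^c}]\ge k/4$. Cauchy–Schwarz and Eq. (15) yield $k^2\lesssim Pk(r^2+D)/r^2$. Therefore

$$P\gtrsim\frac{kr^2}{r^2+D}\gtrsim\min\{1,kr^2/D\}.\qquad∎$$

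## Appendix E. Proofs of Theorem 2 and Corollary 2

**The instances.** For a small absolute constant $c_2\le c_1$, set

$$\alpha=\frac{12}{c_1\kappa},\quad\delta_0=\frac\delta\kappa,\quad r=\max\{\delta_0,\epsilon^{1/(8\alpha)}\},\quad\zeta=c_2r^{2\alpha},\quad\beta^2=\frac{C_1}{c_1\alpha\zeta}\asymp\frac\kappa\zeta .$$

For large $\kappa$ and small $\epsilon,\delta$, we have $\alpha\le1/8$, and $r\le\max\{\delta,\epsilon\}$ is small. Since $\zeta\ge c_2\epsilon^{1/4}$, we also have $C_1\epsilon\le\zeta^2$.

Let $k\le\delta^{-2}$. Then $\log(2k)\lesssim\kappa\delta^{-1/\kappa}$, and $\zeta\gtrsim(\delta/\kappa)^{2\alpha}$. Proposition 2 therefore uses dimension at most $kd_*$, where $d_*=\kappa^{C_*}\delta^{-C_*/\kappa}$ for an absolute $C_*$. Any extra coordinates are ignored by the objective, and we delete them from the output.

Let $R_\theta(a,b)=(a,e^{i\theta}b)$, and define

$$f_\theta(x)=\frac\zeta{C_1}F(\beta R_\theta x).$$

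By property 1 of Proposition 2, $f_\theta$ is $\kappa$-smooth and $1$-PL, with minimum $0$ and $f_\theta(0)\le1$. Property 2 gives

$$f_{\theta-\Omega s}(x)=f_\theta\big(x+(s,0)/\beta\big).$$

Since $\beta\ge1$, the map $\nabla f_{\theta-\Omega s}$ is an admissible oracle for $f_\theta$ whenever $|s|\le\delta_0$. Let $x(\theta,\omega)=\mathcal A(\nabla f_\theta,\omega)$.

**Decoding.** Given $\theta$ and a point $x$, let $u$ be a measurably chosen minimizer of $\|\beta R_\theta x-Z(u)\|$, and let $e$ be the minimum value. Define $u',e'$ in the same way from $\theta-\Omega s$ and a point $x'$.

The isometry $T_s$ maps $Z(u')$ to $Z(u'+s)$, and it maps $\beta R_{\theta-\Omega s}x'$ to $\beta R_\theta x'+(s,0)$. By property 4, $\tau=s+u'-u$ satisfies

$$|\tau|^2+|\tau|^{2\alpha}\lesssim\beta^2\|x-x'\|^2+|s|^2+e^2+e'^2+\zeta .\tag{16}$$

**Shared seed.** Take $k=\lfloor\min\{d/d_*,\delta^{-2}\}\rfloor\ge1$, and draw $\theta,s$ as in Proposition 3. Decode $x=x(\theta,\omega)$ and $x'=x(\theta-\Omega s,\omega)$. Accuracy and property 3 give $e^2,e'^2\le2C_1\zeta$ almost surely.

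Split $s$ into $\lceil|s|/\delta_0\rceil$ equal pieces. The triangle inequality in $L^2$ gives

$$\mathbb E\|x-x'\|^2\lesssim(r/\delta_0)^2\,\mathrm{Dev}_{\rm sh}.$$

On the event $|\tau|>r/72$, the last three terms of Eq. (16) are absorbed by its left side, provided that $c_2$ is small. Consequently,

$$Pr^{2\alpha}+D\lesssim\beta^2(r/\delta_0)^2\,\mathrm{Dev}_{\rm sh}+r^2 .$$

By Proposition 3 and the inequality of arithmetic and geometric means,

$$Pr^{2\alpha}+D\gtrsim\min\{r^{2\alpha},r^{1+\alpha}\sqrt k\}\ge r^{2\alpha}\min\{1,r\sqrt k\}\ge r^{5/4}.$$

Since $r$ is small, the term $r^2$ is absorbed as well. Thus

$$\mathrm{Dev}_{\rm sh}\gtrsim\kappa^{-1}r^{4\alpha}(\delta_0/r)^2\min\{1,r\sqrt k\}.\tag{17}$$

**Independent seeds.** Take $k=1$ and assume that $B=\mathrm{Dev}_{\rm ind}$ is finite. Write $\bar x(\theta)=\mathbb E_\omega x(\theta,\omega)$. We use only the following three facts:

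$$\mathbb E_\omega f_\theta(x(\theta,\omega))\le\epsilon,\qquad\mathbb E_\omega\|x(\theta,\omega)-\bar x(\theta)\|^2\le B,\qquad\|\bar x(\theta)-\bar x(\theta-\Omega s)\|^2\le B\ \text{ for }|s|\le\delta_0 .\tag{18}$$

Decode the means $\bar x(\theta)$ to obtain a measurable real function $u(\theta)$. The first two facts and property 3 give $e^2\lesssim\beta^2B+\zeta$.

For uniform $\theta$, the variables $u(\theta)$ and $u(\theta-\Omega r)$ have the same law. Some $\theta$ therefore has $u(\theta-\Omega r)\ge u(\theta)$, which gives $\tau\ge r$ for $s=r$. Eq. (16) and the third fact imply

$$r^{2\alpha}\lesssim\beta^2(r/\delta_0)^2B+r^2+\zeta .$$

Absorbing the last two terms, we obtain

$$\mathrm{Dev}_{\rm ind}\gtrsim\kappa^{-1}r^{4\alpha}(\delta_0/r)^2 .\tag{19}$$

**Completing Theorem 2.** Suppose first that $r=\delta_0$. Then Eq. (19) is $\gtrsim\kappa^{-2}\delta^{4\alpha}$, and Eq. (17) is

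$$\gtrsim\kappa^{-3}\delta^{4\alpha}\min\{1,\delta\sqrt{d/d_*}\}.$$

Otherwise $r=\epsilon^{1/(8\alpha)}$, and both bounds are

$$\gtrsim\kappa^{-3}\delta^2r^{4\alpha-1}\ge\kappa^{-3}\delta^2\epsilon^{-1/(16\alpha)}.$$

Since $\alpha\asymp1/\kappa$, the theorem follows. ∎

**Proof of Corollary 2.** Use the same instances with $k=1$, $\delta=\kappa^{-C_*}/T$ and $d=\lceil d_*\rceil$. For large $\kappa$, we have $Td\delta^2\le2\sqrt\delta\le1$.

For $|s|\le\delta_0$, the transcripts on $f_\theta$ and $f_{\theta-\Omega s}$ have Kullback–Leibler divergence at most $Td\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $B_0$ be the supremum over $\theta$ of the mean squared distance between two independent runs. Each output lies within $3\sqrt{B_0}$ of its mean with probability at least $8/9$. By the total variation bound, the balls of that radius around $\bar x(\theta)$ and $\bar x(\theta-\Omega s)$ intersect. Thus Eq. (18) holds with $B=36B_0$, and the independent-seed bound applies. Substituting $\delta$ and enlarging $C$ completes the proof. ∎
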